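# Two Reads per Sample Identify Bayesian Mixed Effects Models for Zero-inflated Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero in a table of microbial counts can mean that a species is absent or that sequencing missed it. In the dependent Dirichlet process regression model of Ren et al. (2020), inequivalent parameters are known to be distinguishable once the sequencing depth exceeds a threshold, which is unspecified and depends on the two parameters. We replace this threshold by an absolute constant. On an explicit set of prior probability one, two reads per sample identify the standardized covariate effects, the relative weights of all the infinitely many species, and the correlations between samples. One read does not, so the minimal depth on this set is exactly two. Seven reads suffice on the entire parameter space. The results require neither independent covariates nor a constraint on the trace of the latent covariance matrix. They imply posterior consistency at depth two in the model without random effects.

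## 1 Introduction

Sequencing studies observe a microbial community through a finite number of reads. Associations with covariates concern the composition of the community, while the data are counts drawn from it. The distinction matters most for zeros, because a count of zero does not show that a species is absent. It is therefore important to know which parameters of a zero-inflated model are determined by the counts at a given depth.

Dirichlet-multinomial and logistic-normal regressions (Chen and Li, 2013; Xia et al., 2013) give positive abundance to every species. Later models add a separate process for absences (Tang and Chen, 2019; Koslovsky, 2023; Menezes et al., 2026; Schwob et al., 2026). In the nonparametric construction of Ren et al. (2017), one Gaussian score governs both presence and abundance, and the number of species is infinite. Ren et al. (2020) added covariate effects to this construction.

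The closest earlier result is Proposition 1 in the supplement of Ren et al. (2020). It assumes independent covariates and latent covariance matrices of equal trace. For each pair of inequivalent parameters, it gives an integer $n_0$ such that the count distributions differ when every sample has at least $n_0$ reads. The proof first treats the compositions, and hence the true absences, as observed. It then passes to counts by de Finetti's theorem. This gives no bound on $n_0$ and leaves open whether the model is identifiable at any fixed depth.

Explicit thresholds are known for models with finitely many latent components. Groups of $2k-1$ observations identify mixtures of $k$ distributions (Vandermeulen and Scott, 2015), and Wei and Nguyen (2022) give inverse bounds for such mixtures. For admixtures of $k$ topics with unknown concentration the threshold is $2k$ (Nguyen and Ho, 2026; see also Do et al., 2025). These results do not cover the present model, whose mixing distribution has infinitely many free parameters. We know of no earlier uniform bound for it.

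We prove that $n_0=2$ on a set of prior probability one, that this value is optimal, and that $n_0=7$ works for all parameters. Both upper bounds use rare species to extract information on the other species, in the spirit of identification at infinity (Chamberlain, 1986). The starting point is the gamma integral used for normalized random measures by James et al. (2009).

Section 2 specifies the model and states the identifiability results. Section 3 derives posterior consistency, and Section 4 discusses limitations. The longer proofs are in the Supplementary Material.

## 2 Prior model

### 2.1 Dependent Dirichlet processes with fixed effects

We follow Ren et al. (2020). Species are indexed by $i\ge1$ and samples by $j\le J$. Sample $j$ has covariates $w_j\in\mathbb R^L$ and composition

$$
P^j_i=\frac{\sigma_i(Q_{i,j})_+^2}{\sum_k\sigma_k(Q_{k,j})_+^2},\qquad
Q_{i,j}=\langle X_i,Y_j\rangle+\langle v_i,w_j\rangle+\epsilon_{i,j}. \tag{1}
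$$

The $X_i\in\mathbb R^K$ and the $\epsilon_{i,j}$ are independent standard Gaussian variables, independent of $w=(w_1,\dots,w_J)$. Given the compositions, the columns of the table $\mathbf n=(n_{i,j})$ are independent multinomial vectors with depths $n_j$ and probabilities $P^j$.

The parameter is $\theta=(\sigma,v,Y)$. Given $w$, the vectors $(Q_{i,j};j\le J)$ are independent across species, with covariance $\Sigma=Y^\top Y+\mathbf I$. We write $S$ for the corresponding correlation matrix.

Call $\theta$ *admissible* if the $\sigma_i$ are positive and bounded and the denominators in (1) are almost surely finite. If a denominator is zero, we set $P^j=0$ and the sample has no reads. Call $\theta$ *regular* if

- (R1) $i^{-1}\log\sigma_i\to-\beta$ for some $\beta\in(0,\infty)$;
- (R2) $I^{-1}\sum_{i\le I}\|v_i\|^2$ has a finite limit as $I\to\infty$;
- (R3) the set $\{v_i\}$ is dense in $\mathbb R^L$.

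Regular parameters are admissible. The limits in (R1) and (R2) are not assumed known.

Under the prior of Ren et al. (2020), the $\sigma_i$ are the decreasing points of a Poisson process on $(0,1)$ with intensity $\alpha\sigma^{-1}(1-\sigma)^{-1/2}$, and the $v_i$ are independent standard Gaussian vectors. The expected number of points above $x$ is $\alpha\log(1/x)+O(1)$. The strong law of large numbers gives (R1) with $\beta=1/\alpha$, as well as (R2) and (R3). Thus regular parameters have prior probability one, for every $\alpha$.

### 2.2 Identifiability

Compositions do not change when $\sigma$, or the scores of one sample, are multiplied by a positive constant. Two parameters therefore give the same distribution of the data whenever

$$
\sigma'\propto\sigma,\qquad S'=S,\qquad
v_i'/\sqrt{\Sigma'_{j,j}}=v_i/\sqrt{\Sigma_{j,j}}\quad\text{for all } i,j. \tag{2}
$$

Two special cases lead to the converse.

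**1. One sample.** Fix $w_j$ and put $\mu_i=\langle v_i,w_j\rangle/\sqrt{\Sigma_{j,j}}$. With independent standard normal variables $\xi_i$, the composition is

$$
P_i=R_i/R_\bullet,\qquad R_i=\sigma_i(\mu_i+\xi_i)_+^2,\qquad R_\bullet=\sum_kR_k .
$$

We call $(\mu,\sigma)$ admissible if $\sigma$ is positive and bounded and $R_\bullet<\infty$ almost surely. We call it regular if, for some $\beta>0$,

$$
\sigma_i=e^{-\beta i+o(i)},\qquad \sum_{i\le I}\mu_i^2=O(I),\qquad \mu_i^2=o(i),\qquad \{\mu_i\}\text{ is dense in }\mathbb R. \tag{3}
$$

Conditions (R1)–(R3) imply (3) whenever $w_j\ne0$. The factorial moments of $n$ reads determine all mixed moments of $(P_i)$ of order at most $n$.

**Lemma 1.** *Let $(\mu,\sigma)$ and $(\mu',\sigma')$ be admissible. Suppose that either (a) both are regular and the moments of their compositions agree up to order two, or (b) these moments agree up to order seven. Then $\mu'=\mu$ and $\sigma'\propto\sigma$.*

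The proof is in Sections S1–S3.

**2. Two samples with known marginals.** Fix $w$ and $j\ne j'$. Write $P_1^j=f(\xi)$ and $P_1^{j'}=\tilde f(\tilde\xi)$, where the pairs $(\xi_i,\tilde\xi_i)$ are independent standard bivariate normal with correlation $\rho=S_{j,j'}\in(-1,1)$. We claim that $B(\rho)=\mathbb E(P_1^jP_1^{j'})$ is strictly increasing.

After reversing the signs of all coordinates except the first, $f$ and $\tilde f$ are bounded and nondecreasing in each coordinate. For smooth nondecreasing functions of finitely many coordinates, Gaussian interpolation (Slepian, 1962; Pitt, 1982) gives $dB/d\rho=\sum_i\mathbb E(\partial_if\,\partial_i\tilde f)\ge0$. Conditioning on finitely many coordinates and mollifying approximates $f$ and $\tilde f$ in $L^2$ by such functions. Hence $B$ is nondecreasing.

The Hermite expansions of $f$ and $\tilde f$ express $B$ as a power series on $(-1,1)$, with linear coefficient $\sum_i\mathbb E(\xi_if)\,\mathbb E(\tilde\xi_i\tilde f)$. Every term of this sum is nonnegative and the first is positive. So $B$ is analytic, nonconstant and nondecreasing, which proves the claim. Ren et al. (2020) applied a Slepian comparison to the unobserved presence indicators. Here the comparison concerns an event observed with one read in each sample.

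**Proposition 1.** *Let $w$ have any distribution under which no $w_j$ is almost surely confined to a proper linear subspace of $\mathbb R^L$. Suppose that either*

*(a) $\theta$ and $\theta'$ are regular and $n_j\ge2$ for all $j$, or*

*(b) $\theta$ and $\theta'$ are admissible and $n_j\ge7$ for all $j$.*

*Then $(\mathbf n,w)$ has the same distribution under $\theta$ and $\theta'$ if and only if (2) holds.*

*Proof.* We have seen that (2) is sufficient. If the distributions agree, the conditional distributions of $\mathbf n$ agree for all $w$ in a set of probability one. For each $j$, the nonzero values of $w_j$ on this set span $\mathbb R^L$. Lemma 1, applied at these values, gives the first and third relations in (2). Finally, $\mathbb E(n_{1,j}n_{1,j'}\mid w)=n_jn_{j'}B(S_{j,j'})$, with the same function $B$ under both parameters. Thus $S'=S$. ∎

The condition on the covariates holds whenever each $\mathbb E(w_jw_j^\top)$ has full rank. It permits discrete and dependent covariates.

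**Corollary 1.** *In either case of Proposition 1, suppose that the distributions agree and $v\ne0$. If $K<J$, or if $\operatorname{trace}(\Sigma')=\operatorname{trace}(\Sigma)$, then $v'=v$ and $Y'^\top Y'=Y^\top Y$.*

*Proof.* By (2), $\Sigma'=\kappa\Sigma$ and $v'=\sqrt\kappa\,v$ for some $\kappa>0$. Equal traces force $\kappa=1$. So does $K<J$, because both matrices then have smallest eigenvalue one. ∎

The trace constraint of Ren et al. (2020) is thus unnecessary when there are fewer factors than samples. The next result, proved in Section S4, shows that the depth in part (a) is optimal.

**Proposition 2.** *Let $L=1$, $w_j\equiv1$, $Y=0$ and $n_j=1$ for all $j$. There is a continuum of regular parameters, with $1>\sigma_1>\sigma_2>\cdots$ and distinct values of $v_1$, that give the same distribution of $\mathbf n$.*

## 3 Posterior consistency

Doob's theorem applies to independent, identically distributed data with standard Borel sample and parameter spaces. If the map from parameters to distributions is measurable and one-to-one, then the posterior is consistent at prior-almost every parameter (Ghosal and van der Vaart, 2017, Section 6.2). Injectivity is needed at one fixed depth, which Proposition 1 provides.

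**Corollary 2.** *Let $Y=0$ and $n_j=2$, and let the $w_j$ be independent and identically distributed, with $\mathbb E(w_jw_j^\top)$ of full rank. As $J\to\infty$, the posterior of $(\sigma_i/\sigma_1,v_i;\,i\ge1)$ is consistent in the product topology at prior-almost every parameter.*

*Proof.* The samples are independent and identically distributed. Restrict the parameter to the regular set, which is Borel and has prior probability one, and apply Proposition 1(a) to one sample. ∎

## 4 Discussion

Although true absences are never observed, the distribution of a table with two reads per sample distinguishes the same regular parameters as the distribution of the compositions themselves. Outside the regular set, which excludes for example sparse covariate effects, seven reads suffice. We do not know whether seven can be lowered to two there.

Our proofs use the infinite sequence of species, which is also the setting of the earlier identifiability result. They do not cover the finite-species truncation used in computations. They also give no convergence rates, and estimation at very small depths may require many samples.

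## Supplementary Material

Primes refer to the second parameter and dots denote derivatives. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Integrals without limits are over $(0,\infty)$.

### S1 Moments of a single composition

Define

$$
\psi_i(t)=\mathbb Ee^{-tR_i},\qquad
g_{i,m}(t)=\frac{t^m\,\mathbb E(R_i^me^{-tR_i})}{\psi_i(t)},\qquad
\nu(dt)=\prod_i\psi_i(t)\,\frac{dt}t,
$$

and put $g_i=g_{i,1}$. Independence and the identity $\Gamma(N)x^{-N}=\int t^{N-1}e^{-tx}dt$ give

$$
\Gamma(N)\,\mathbb E\prod_iP_i^{m_i}=\int\prod_{i:\,m_i>0}g_{i,m_i}\,d\nu,\qquad N=\sum_im_i\ge1. \tag{4}
$$

The variable $R_i$ has an atom at zero and a density that is $O(x^{-1/2})$ on $(0,\infty)$. Hence, for $m\ge1$, $g_{i,m}(t)$ is $O(t^m)$ at zero and $O(t^{-1/2})$ at infinity.

**Lemma 2.** *Let $f$ be $\nu$-integrable on every interval $(0,T]$ and of constant sign for large $t$. Let $0\le\vartheta_k\le1$ and $\vartheta_k\to1$ pointwise. If each $f\vartheta_k$ is integrable and $\int f\vartheta_k\,d\nu\to0$, then $f$ is integrable and $\int f\,d\nu=0$.*

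*Proof.* Choose $T$ beyond the last sign change. The integrals over $(0,T]$ converge, so those over $(T,\infty)$ are bounded. Fatou's lemma gives integrability, and dominated convergence gives the value. ∎

### S2 Identifiability with seven reads

We prove Lemma 1(b).

**1. A read of a rare species multiplies the integrand by $t$.** Put $h_k(t)=g_k(t)/(t\,\mathbb ER_k)$. The ratio $g_k(t)/t$ is the mean of $R_k$ under the law tilted by $e^{-tR_k}$. So $h_k$ is positive and strictly decreasing, and

$$
1-t\,\mathbb ER_k^2/\mathbb ER_k\le h_k(t)\le1 .
$$

The ratio $\mathbb ER_k^2/\mathbb ER_k$ is $\sigma_k$ times a function of $\mu_k$ that tends to zero at $-\infty$ and is $O((1+\mu_+)^2)$. If $\mu_k\ge-M$, then $R_k\ge\sigma_k(1+(\mu_k)_+)^2$ on the event $\xi_k\ge M+1$. Since $R_k\to0$ in probability, this lower bound tends to zero along such indices. As $M$ is arbitrary and $\sigma$ is bounded, $\mathbb ER_k^2/\mathbb ER_k\to0$. Therefore $h_k\to1$ pointwise.

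It follows that $\int g_1g_2g_3g_k\,d\nu\,/\,\mathbb ER_k$ tends to $\int t\,g_1g_2g_3\,d\nu\in(0,\infty)$. The same holds under the second parameter. By (4), $\mathbb ER_k'/\mathbb ER_k$ has a finite positive limit. Rescale $\sigma'$ so that this limit is one.

Let $d\in\{0,1,2\}$. Let $F$ be a linear combination of integrands in (4) of order at most $7-d$, and let $F'$ be the same combination under the second parameter. Multiply by $d$ further factors $g_k/\mathbb ER_k$, with distinct indices tending to infinity. Dominated convergence gives

$$
\int t^dF\,d\nu=\int t^dF'\,d\nu'\qquad\text{if $F$ and $F'$ are $O(t^{-d-1/2})$ at infinity.} \tag{5}
$$

**2. An identity for one species.** Fix $i$. Set $a=\mu_i/\sqrt{\sigma_i}$, $b=1/\sigma_i$, $\gamma(q)=e^{aq-bq^2/2}$ and

$$
[f]=\frac{\sqrt b\,\varphi(\mu_i)}{\psi_i(t)}\int f(q)\,q^4e^{-tq^2}dq .
$$

Then $t^2[\gamma]=g_{i,2}$ and $t^3[q^2\gamma]=g_{i,3}$. Integration by parts, as in Stein's identity, gives

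$$
t^2[q\dot\gamma]=2g_{i,3}-5g_{i,2},\qquad
t[\ddot\gamma]=4g_{i,3}-18g_{i,2}+12g_{i,1},\qquad
t[\dot\gamma/q]=2g_{i,2}-3g_{i,1}. \tag{6}
$$

Define, with coefficients from the second parameter,

$$
r(t)=t^2(4g_{i,3}-18g_{i,2}+12g_{i,1})+t\{2b'(2g_{i,3}-5g_{i,2})+(b'-a'^2)g_{i,2}\}+b'^2g_{i,3}.
$$

By (6), $r=t^3[\{(\partial_q+b'q)^2-a'^2\}\gamma]=t^3[p\gamma]$, where

$$
p(q)=\{a+(b'-b)q\}^2+b'-b-a'^2 .
$$

In particular, the same combination of the $g'_{i,m}$ vanishes identically.

Since $\ddot\gamma$ is bounded, the coefficient of $t^2$ in $r$ is $O(t^{-3/2})$, under either parameter. The other two coefficients are $O(t^{-1/2})$. After multiplication by $g_kg_l$, each coefficient involves at most five reads and has the decay required in (5). Thus

$$
\int r\,g_kg_l\,d\nu=0\qquad\text{for distinct }i,k,l. \tag{7}
$$

**3. The polynomial $p$ vanishes.** Suppose that it does not. The Laplace transform of a nonzero function with at most two sign changes has at most two zeros (Karlin, 1968). Hence $r$ has at most two positive zeros. Apply Lemma 2 to (7), first as $l\to\infty$ and then as $k\to\infty$. This gives

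$$
\int rt^2h_kh_l\,d\nu=\int rt^2h_k\,d\nu=\int rt^2\,d\nu=0 .
$$

Consequently $\int rt^2(h_k-x_1)(h_l-x_2)\,d\nu=0$ for all constants $x_1,x_2$. If $r$ changes sign at $t_1$ and $t_2$, take $x_1=h_k(t_1)$ and $x_2=h_l(t_2)$. If a sign change is missing, take the corresponding constant to be zero. The integrand then has constant sign and finitely many zeros, a contradiction. So $p\equiv0$, which gives $b'=b$ and $a'^2=a^2$.

**4. The sign of $a$.** The last identity in (6) yields

$$
t(2g_{i,2}-3g_{i,1})+b\,g_{i,2}=a\,t^2[\gamma/q].
$$

Multiply by $g_kg_l$ and integrate against $\nu$. By (5) and $b'=b$, the result is the same under both parameters, and it has the sign of $a$. Hence $a'=a$. Since $i$ was arbitrary, Lemma 1(b) follows. ∎

### S3 Identifiability with two reads

Both parameters now satisfy (3). For a real number $\mu$, a *$\mu$-sequence* is a sequence of indices $i\to\infty$ along which $\mu_i\to\mu$. One exists for every $\mu$.

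The proof compares the expansions of $g_i$ and $g_i'$ at infinity. Two reads determine their coefficients up to certain unknown integrals against $\nu$. There are about twice as many coefficients as unknown integrals, so infinitely many exact relations remain after the integrals are eliminated. We show that these relations force the parameters to agree.

#### S3.1 Expansions at infinity

First, there is an integer $s\ge1$ such that

$$
\int_1^\infty t^s\,d\nu=\infty. \tag{8}
$$

Indeed, Jensen's inequality gives $\prod_i\psi_i(t)\ge\prod_{i\le I}\Phi(-\mu_i)\exp(-t\sum_{i>I}\mathbb ER_i)$. Take $I=\lceil2\beta^{-1}\log t\rceil$. By (3), the exponential factor tends to one and the product is at least $e^{-O(I)}$.

Let $H_m$ be the monic Hermite polynomials, so that $e^{\mu q-q^2/2}=\sum_mH_m(\mu)q^m/m!$. Put $\lambda(\mu)=\varphi(\mu)/\Phi(-\mu)$ and $\omega_m=\Gamma(m/2)/\{2(m-1)!\}$. Define $C_m$ by

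$$
\sum_{m\ge1}\frac2mC_m(\mu)z^m=\log\Big\{1+\lambda(\mu)\sum_{m\ge1}\omega_mH_{m-1}(\mu)z^m\Big\}.
$$

At $\mu=\mu_i$ and small $z=(\sigma_it)^{-1/2}$, termwise integration shows that the expression in braces is $\psi_i(t)/\Phi(-\mu_i)$. Since $g_i=-t\,\partial_t\log\psi_i$, for large $t$ we have the convergent expansion

$$
g_i(t)=\sum_{m\ge1}c_m(i)\,t^{-m/2},\qquad c_m(i)=\sigma_i^{-m/2}C_m(\mu_i). \tag{9}
$$

Each $C_m$ is a polynomial in $\mu$ and $\lambda(\mu)$, so it is real analytic and has polynomial growth. As $\mu\to-\infty$, the term linear in $\lambda$ dominates. Using $\dot\lambda=\lambda(\lambda-\mu)$, we obtain

$$
C_m=\tfrac m2\omega_m\varphi\,\{H_{m-1}+O(e^{-\mu^2/3})\},\qquad
\dot C_m=-\tfrac m2\omega_m\varphi\,\{H_m+O(e^{-\mu^2/3})\}. \tag{10}
$$

At the other end,

$$
C_m(\mu)/\mu^m\text{ has a finite nonzero limit as }\mu\to+\infty. \tag{11}
$$

To see this, note that $\lambda(\mu)/\mu\to1$. The limit is therefore $m/2$ times the coefficient of $z^m$ in $\log(1+\sum_k\omega_kz^k)$. This coefficient is a polynomial in $\sqrt\pi$ with rational coefficients. Its term of degree $m$ comes only from $\omega_1^m$ and is nonzero. The claim follows because $\pi$ is transcendental.

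Let $\mathcal C$ be the space of finite linear combinations of the sequences $c_m=(c_m(i);i\ge1)$. The *degree* of a combination is its largest index. A combination $x$ of degree $m$ satisfies $|x(i)|\le e^{m\beta i/2+o(i)}$. Along a $\mu$-sequence with $C_m(\mu)\ne0$, it satisfies $|x(i)|\asymp\sigma_i^{-m/2}$. Hence the $c_m$ are linearly independent, and

$$
\limsup_i\,i^{-1}\log|x(i)|=m\beta/2. \tag{12}
$$

The unknown integrals mentioned above are

$$
e_l(i)=\int\Big\{g_i(t)-\mathbb I(t>1)\sum_{m\le2l}c_m(i)t^{-m/2}\Big\}\,t^l\,d\nu,\qquad l\ge1 .
$$

They converge by (9). Let $\mathcal U$ be the space spanned by $\mathcal C$ and the sequences $e_l$.

#### S3.2 Two lemmas on rare species

**Lemma 3.** *Let $f$ be continuous on $[0,\infty)$ and of constant sign for large $t$, with each $fg_k$ integrable. Let $r\ge1$ be an integer. If $\int fg_k\,d\nu=o(\sigma_k^r)$ along a $\mu$-sequence with $\mu<0$, then $\int t^r|f|\,d\nu<\infty$.*

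*Proof.* A distribution consisting of an atom at zero and a completely monotone density is infinitely divisible (Goldie, 1967; Steutel, 1967). This applies to $R_k$ when $\mu_k<0$, since its density is proportional to $x^{-1/2}e^{a\sqrt x-bx/2}$ with $a<0$. Thus $g_k(t)=t\int xe^{-tx}\Lambda_k(dx)$ for a Lévy measure $\Lambda_k$.

The cumulants $\kappa_{k,l}=\int x^l\Lambda_k(dx)$ equal $\sigma_k^l$ times positive continuous functions of $\mu_k$. So $\kappa_{k,l}\asymp\sigma_k^l$ along the sequence. By Taylor's theorem, the difference between $g_k$ and its Taylor polynomial of degree $l-1$ at zero is

$$
\frac{(-1)^{l-1}\kappa_{k,l}}{(l-1)!}\,t^l\vartheta_k(t),\qquad
(1-t\kappa_{k,l+1}/\kappa_{k,l})_+\le\vartheta_k(t)\le1 .
$$

The polynomial has no constant term. Let $l\le r$, and suppose that $tf,\dots,t^{l-1}f$ are integrable with integral zero. The hypothesis then gives $\int t^lf\vartheta_k\,d\nu\to0$. By Lemma 2, $t^lf$ is integrable with integral zero. Induction on $l$ completes the proof. ∎

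**Lemma 4.** *Let $x\in\mathcal U$. Suppose that, for all sufficiently negative $\mu$, $x(i)$ is eventually zero along every $\mu$-sequence. Then $x(i)=0$ for every $i$.*

*Proof.* Put $\rho_{i,N}(t)=g_i(t)-\sum_{m\le N}c_m(i)t^{-m/2}$. We first show that, for fixed $N\ge1$ and sufficiently negative $\mu$,

$$
(-1)^N\rho_{i,N}(t)\asymp\min\{(\sigma_it)^{-N/2},(\sigma_it)^{-(N+1)/2}\}, \tag{13}
$$

uniformly in $t>0$ and eventually along a $\mu$-sequence.

For $\mu_i<0$, put $y=|\mu_i|(\sigma_it)^{-1/2}$. Then $g_i(t)=|\mu_i|^{-1}\varphi(\mu_i)F_{\mu_i}(y)$, where

$$
F_\mu(y)=\frac{y\int q^2e^{-yq-q^2-y^2q^2/(2\mu^2)}dq}{\Phi(-\mu)+|\mu|^{-1}\varphi(\mu)\,y\int e^{-yq-q^2-y^2q^2/(2\mu^2)}dq}.
$$

As $\mu\to-\infty$, $F_\mu$ tends to $F(y)=y\int q^2e^{-yq-q^2}dq$ with all derivatives, uniformly on compact subsets of $[0,\infty)$. Also $0\le F_\mu\le2F=O(\min\{1,y\})$.

Since $F(y)/y$ is completely monotone, the Taylor remainder of $F$ after degree $N$ has strict sign $(-1)^N$. Its size is $\asymp y^{N+1}$ at zero and, because $F$ is bounded, $\asymp y^N$ at infinity. After division by $\min\{y^N,y^{N+1}\}$, the remainders of $F_\mu$ converge uniformly to that of $F$. On $(0,1]$ this follows from convergence of the derivatives. On $[1,\infty)$ it follows from local convergence, the uniform bound, and convergence of the Taylor coefficients. This proves (13).

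Now write $x$ as $\sum_lp_le_l$ plus an element of $\mathcal C$, and set $\Pi(t)=\sum_lp_lt^l$. Suppose that $\Pi\ne0$. Let $N\ge0$ be the least integer with $\int_1^\infty t^{-(N+1)/2}|\Pi|\,d\nu<\infty$, and define

$$
W_i=\int_0^1g_i\Pi\,d\nu+\int_1^\infty\rho_{i,N}\Pi\,d\nu .
$$

In the definition of $e_l$, with $l\le\deg\Pi$, moving the truncation index from $2l$ to $N$ adds only finite multiples of sequences $c_m$. Hence $x=W+u$ with $u\in\mathcal C$. Along a $\mu$-sequence with $\mu$ sufficiently negative, $W_i=-u(i)$ eventually. Moreover, either $u=0$ or $|u(i)|\asymp\sigma_i^{-m/2}$ for an integer $m\ge1$.

Suppose that $N\ge1$, and choose $T>1$ beyond the zeros of $\Pi$. The part of $W_i$ over $(0,T]$ is $O(\sigma_i^{-N/2})$. On $(T,\infty)$ use (13). Dominated convergence gives $\sigma_i^{(N+1)/2}W_i\to0$. Fatou's lemma and the minimality of $N$ give $\sigma_i^{N/2}|W_i|\to\infty$. Neither possibility for $u$ is compatible with these two limits.

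Suppose that $N=0$. The bound $g_i=O(\min\{1,(\sigma_it)^{-1/2}\})$ and dominated convergence give $\sigma_i^{1/2}W_i\to0$. Thus $u=0$, and $\int\Pi g_i\,d\nu=0$ eventually. Lemma 3 then shows that $t^r\Pi$ is integrable for every $r$, contradicting (8).

So $\Pi=0$ and $x\in\mathcal C$. A nonzero element of $\mathcal C$ diverges along $\mu$-sequences with $\mu$ sufficiently negative. Hence $x=0$. ∎

#### S3.3 Proof of Lemma 1(a)

By symmetry, assume that $\beta'\le\beta$.

**1. Eliminating the unknown integrals.** Let $s'$ satisfy (8) for $\nu'$, and fix an integer $r>s'+1$. Let $\zeta$ be a finitely supported sequence orthogonal to $c_1,\dots,c_{2r}$ and $e_1,\dots,e_{r-1}$. Put $f=\sum_i\zeta_ig_i$ and $f'=\sum_i\zeta_ig_i'$. Then $f=O(t^{-r-1/2})$, and $\int t^lf\,d\nu=0$ for $1\le l<r$.

The $(r-1)$th derivative of $g_k(t)/t$ is, up to sign, the $r$th cumulant of the tilted law of $R_k$. This is bounded by a constant times the $r$th tilted moment, which is at most $\mathbb ER_k^r$. So $g_k$ differs from its Taylor polynomial of degree $r-1$ by $O(t^r\,\mathbb ER_k^r)$, uniformly in $t$ and $k$. For $k$ outside the support of $\zeta$, equality of second moments and (4) give

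$$
\Big|\int f'g_k'\,d\nu'\Big|=\Big|\int fg_k\,d\nu\Big|\le e^{-r\beta k+o(k)}=o\big((\sigma_k')^{r-1}\big).
$$

By (9), $f'$ has constant sign for large $t$. Lemma 3, applied to the second parameter, gives $\int t^{r-1}|f'|\,d\nu'<\infty$. In view of (8), the first $2(r-1-s')$ coefficients in the expansion of $f'$ vanish.

A linear functional that vanishes on the common kernel of finitely many others lies in their span. Therefore

$$
c_1',\dots,c'_{2(r-1-s')}\in\operatorname{span}(c_1,\dots,c_{2r},e_1,\dots,e_{r-1}). \tag{14}
$$

Letting $r\to\infty$ shows that $\mathcal C'\subset\mathcal U$. It also shows that $\mathcal C\cap\mathcal C'$ is infinite-dimensional, because (14) bounds its dimension below by $r-1-2s'$.

Put $\tau=\beta/\beta'$. By (12), a common element of degree $m$ in $\mathcal C$ has degree $\tau m$ in $\mathcal C'$. Thus there is an infinite set $\mathcal D$ of positive integers such that

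$$
A_m(\mu_i,\sigma_i)=A_m'(\mu_i',\sigma_i')\qquad\text{for all }i\text{ and all }m\in\mathcal D. \tag{15}
$$

Here $A_m$ and $A_m'$ are linear combinations of the functions $\sigma^{-l/2}C_l(\mu)$. Their leading terms are $\sigma^{-m/2}C_m(\mu)$ and $k_m\sigma^{-\tau m/2}C_{\tau m}(\mu)$, with $k_m\ne0$.

**2. Asymptotic agreement.** Fix $m_1<m_2<m_3$ in $\mathcal D$. Consider large indices $i$ with $\mu_i$ below a sufficiently negative constant. By (10) and $\mu_i^2=o(i)$, the leading term on the left of (15) has size $e^{m\beta i/2+o(i)}$. All nonleading terms on both sides are exponentially smaller. Hence, for some $\eta>0$ and $m=m_1,m_2,m_3$,

$$
\log|C_m(\mu_i)|=\log|C_{\tau m}(\mu_i')|+\tfrac m2(\log\sigma_i-\tau\log\sigma_i')+\log|k_m|+O(e^{-\eta i}). \tag{16}
$$

Choose $u,\tilde u\in\mathbb R^3$ such that

$$
\sum_lu_l=1,\quad\sum_lu_lm_l=0,\qquad
\sum_l\tilde u_l=\sum_l\tilde u_lm_l=0,\quad\sum_l\tilde u_lm_l^2=1 .
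$$

Define $U_\tau=\sum_lu_l\log|C_{\tau m_l}|$ and $V_\tau=\sum_l\tilde u_l\log|C_{\tau m_l}|$, and define $U_1$ and $V_1$ likewise. These combinations remove the weights from (16):

$$
U_1(\mu_i)=U_\tau(\mu_i')+\text{const}+O(e^{-\eta i}),\qquad
V_1(\mu_i)=V_\tau(\mu_i')+\text{const}+O(e^{-\eta i}). \tag{17}
$$

Since $H_m(\mu)=\mu^m\{1-\binom m2\mu^{-2}+O(\mu^{-4})\}$, formula (10) gives, as $\mu\to-\infty$,

$$
U_\tau(\mu)\sim-\frac{\mu^2}2,\qquad
V_\tau(\mu)=\text{const}-\frac{\tau^2}{2\mu^2}+O(\mu^{-4}),\qquad
\dot V_\tau(\mu)\sim\frac{\tau^2}{\mu^3}. \tag{18}
$$

The same formulas hold with $1$ in place of $\tau$.

Take any sequence of indices with $\mu_i\to-\infty$. Along it, $e^{-\eta i}=o(\mu_i^{-2})$ and $U_\tau(\mu_i')\to-\infty$. We claim that $\mu_i'\to-\infty$. No subsequence can tend to $+\infty$, because $U_\tau$ is bounded there by (11).

Suppose that a subsequence tends to a finite $\mu^*$. Put $\varepsilon_i=|\mu_i'-\mu^*|$, which is eventually positive because $U_\tau(\mu_i')$ is finite and diverges. By analyticity, there are constants $p$ and $q$ with

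$$
U_\tau(\mu_i')=p\log\varepsilon_i+O(1),\qquad
V_\tau(\mu_i')=q\log\varepsilon_i+\text{const}+O(\varepsilon_i).
$$

The first relation forces $p>0$ and $\log\varepsilon_i\sim-\mu_i^2/(2p)$. Boundedness of $V_1(\mu_i)$ forces $q=0$. Then (17) gives $V_1(\mu_i)=\text{const}+o(\mu_i^{-2})$, contrary to (18). This proves the claim.

The two relations in (17) now give $\mu_i'^2\sim\mu_i^2$ and $\tau^2\mu_i'^{-2}\sim\mu_i^{-2}$. Thus $\tau=1$, and the constant in the second relation is zero.

By (18), $V_1$ is strictly monotone on a half-line $(-\infty,-M_1]$. By the claim, there is $M\ge M_1$ such that $\mu_i\le-M$ implies $\mu_i'\le-M_1$. We take $M$ large enough for (16) to apply. Along any $\mu$-sequence with $\mu<-M$, relation (17) gives $\mu_i'\to\mu$. Then (16) shows that $\sigma_i'/\sigma_i$ tends to a positive constant that depends on neither $\mu$ nor the sequence. Rescale $\sigma'$ to make this constant one; the space $\mathcal C'$ is unchanged. Thus

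$$
\delta_i:=\big(\tfrac12\log(\sigma_i/\sigma_i'),\ \mu_i'-\mu_i\big)\to0
$$

along all these sequences. Taking limits of the leading terms in (15) shows that now $k_m=1$ for every $m\in\mathcal D$.

**3. Exact agreement along $\mu$-sequences.** Subtract $A_m'(\mu_i,\sigma_i)$ from both sides of (15) and apply the mean value theorem. Along a $\mu$-sequence with $\mu<-M$,

$$
\sigma_i^{m/2}(A_m-A_m')(\mu_i,\sigma_i)=mC_m(\mu)\,\delta_{i,1}+\dot C_m(\mu)\,\delta_{i,2}+o(\|\delta_i\|). \tag{19}
$$

By (10), $\dot C_m/(mC_m)\sim-\mu/m$. After increasing $M$, the linear forms in (19) for $m_1$ and $m_2$ are therefore independent for every $\mu<-M$.

We show that $A_m=A_m'$ for all $m\in\mathcal D$. Otherwise, let $d\ge1$ be the smallest integer such that, for some $m\in\mathcal D$, the difference $A_m-A_m'$ has degree $m-d$. Let $\chi_m$ be the coefficient of $\sigma^{-(m-d)/2}C_{m-d}$ in $A_m-A_m'$, with $\chi_m=0$ when $m\le d$. Some $\chi_m$ is nonzero.

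The left side of (19) is $\sigma_i^{d/2}\{\chi_mC_{m-d}(\mu)+o(1)\}$. The equations for $m_1$ and $m_2$ show that $\delta_i/\sigma_i^{d/2}$ converges. Passing to the limit, the matrix with rows

$$
\big(mC_m(\mu),\ \dot C_m(\mu),\ \chi_mC_{m-d}(\mu)\big),\qquad m\in\mathcal D,
$$

has rank two for every $\mu<-M$.

Divide row $m$ by $\frac m2\omega_m\varphi(\mu)$, and use (10) and $\dot H_m=mH_{m-1}$. Up to exponentially small errors, the row becomes $(\dot H_m,-H_m,\hat\chi_mH_m^{(d+1)})$, where $\hat\chi_m$ is a positive multiple of $\chi_m$. Each $3\times3$ minor of these polynomial rows tends to zero at $-\infty$, so it vanishes identically. Expanding the minor with rows $m_1,m_2,m$ gives

$$
\hat\chi_mD_0H_m^{(d+1)}=D_1\dot H_m+D_2H_m\qquad(m\in\mathcal D). \tag{20}
$$

The polynomials $D_0,D_1,D_2$ do not depend on $m$, and $D_0=H_{m_1}\dot H_{m_2}-H_{m_2}\dot H_{m_1}$ is nonzero.

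Hermite's equation gives $H_m^{(l+2)}=\mu H_m^{(l+1)}-(m-l)H_m^{(l)}$. By induction, $H_m^{(d+1)}=p_m\dot H_m+q_mH_m$, where $p_m$ is monic of degree $d$, and $q_m$ has degree $d-1$ and leading coefficient $-m$. So (20) reads

$$
(\hat\chi_mD_0p_m-D_1)\dot H_m=(D_2-\hat\chi_mD_0q_m)H_m .
$$

The polynomials $H_m$ and $\dot H_m$ are coprime, while the two factors in parentheses have bounded degree. Both factors therefore vanish for all large $m\in\mathcal D$.

If $D_1\ne0$, the ratio of the leading coefficients of $D_2$ and $D_1$ equals $-m$ for all such $m$, which is impossible. Hence $D_1=0$. It follows that $\hat\chi_m=0$ for large $m$, and so $D_2=0$. Now (20) gives $\chi_m=0$ for every $m\in\mathcal D$, a contradiction.

The left side of (19) is thus zero, and the equations for $m_1$ and $m_2$ give $\|\delta_i\|=o(\|\delta_i\|)$. Hence $(\mu_i',\sigma_i')=(\mu_i,\sigma_i)$ eventually along every $\mu$-sequence with $\mu<-M$.

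**4. Agreement for all species.** For each $m\ge1$, the sequence $c_m'-c_m$ lies in $\mathcal U$ by step 1. It satisfies the hypothesis of Lemma 4 by step 3. So $c_m'(i)=c_m(i)$ for all $m$ and $i$. By (9) and analyticity, $g_i'=g_i$ on $(0,\infty)$, and hence $\psi_i'=\psi_i$. The distribution of $R_i$ determines $\mu_i$ through its atom at zero, and then $\sigma_i$ through its mean. ∎

### S4 Non-identifiability with one read

We prove Proposition 2. Fix $(v_i;i\ge2)$ satisfying (R2) and (R3), with $v_i=3$ for even $i$. For the odd indices one can use a typical Gaussian sample. Let $v_1=M$, and let

$$
\mathcal B=\{\sigma:\ \sigma_1=1/5,\ \ 5^{-k}/2\le\sigma_k\le2\cdot5^{-k}\text{ for }k\ge2\}.
$$

Every $\sigma\in\mathcal B$ is strictly decreasing and gives a regular parameter. Write $\pi_k(M,\sigma)=\mathbb EP_k$. We first show that, as $M\to\infty$,

$$
\pi_k(M,\sigma)=\{1+o(1)\}\,5M^{-2}\,\mathbb ER_k,\qquad\text{uniformly in }k\ge2\text{ and }\sigma\in\mathcal B. \tag{21}
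$$

The Cauchy–Schwarz inequality gives

$$
\pi_k\ge\frac{\mathbb ER_k}{\mathbb ER_\bullet+\mathbb ER_k^2/\mathbb ER_k}=\frac{\mathbb ER_k}{M^2/5+O(1)} .
$$

For the upper bound, let $T_k$ be the sum of the $R_i$ over even $i\ne k$. The first such $i$ with $\xi_i>-2$ gives $T_k\ge5^{-i}/2$. Since $25\,\Phi(-2)<1$, the expectations $\mathbb E(1/T_k)$ are uniformly bounded. Splitting according to whether $\xi_1>-\sqrt M$, we obtain

$$
\pi_k\le\mathbb ER_k\;\mathbb E\frac1{R_1+T_k}\le\mathbb ER_k\Big\{\frac5{(M-\sqrt M)^2}+O\big(\Phi(-\sqrt M)\big)\Big\}.
$$

This proves (21).

Put $\bar\sigma_k=5^{-k}$ and fix $M'\in[M,M+1]$. Consider the map that keeps $\sigma_1$ fixed and sends

$$
\sigma_k\longmapsto\sigma_k\,\frac{\pi_k(M,\bar\sigma)}{\pi_k(M',\sigma)},\qquad k\ge2 .
$$

By (21), the new coordinate is $\{1+o(1)\}5^{-k}$, uniformly in $k$, $\sigma$ and $M'$. So for large $M$ the map sends $\mathcal B$ into itself. It is continuous in the product topology by dominated convergence. Since $\mathcal B$ is compact and convex, the Schauder–Tychonoff theorem gives a fixed point $\sigma$.

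At this point, $\pi_k(M',\sigma)=\pi_k(M,\bar\sigma)$ for all $k\ge2$. The same holds for $k=1$, because the probabilities sum to one. The samples are independent when $Y=0$, so every $M'\in[M,M+1]$ yields the same distribution of $\mathbf n$. ∎
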